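# Integrating Out the Nuisance in Debiased Bayesian Semi-supervised Inference: Coverage without Posterior Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised inference uses a fitted regression function to draw information from a large unlabeled sample. The debiased method of Sert, Chakrabortty and Bhattacharya gives a posterior for the population mean at each value of this nuisance function. Its hierarchical version averages these posteriors over a nuisance posterior. We ask whether the averaging can damage frequentist coverage when the nuisance posterior does not contract. In general, averaging calibrated posteriors can double the error rate. Here the opposite happens. For any nuisance posterior trained on an independent fold, the coverage of the equal-tailed credible interval exceeds its nominal level by an amount of the same order as a normalized posterior variance of the nuisance. The remainder is $O(n^{-1/2})$ under a kurtosis bound, in every dimension. Thus contraction is unnecessary for validity, and asymptotic exactness holds if and only if two nuisance draws asymptotically agree up to a constant. For Gaussian designs we remove the remainder altogether. The main tool is an isoperimetric inequality showing that an average of one-sided Gaussian p-values needs no factor of two, whatever their correlations.

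**Keywords:** Semi-supervised inference; Debiasing; Frequentist coverage; Averaging p-values; Gaussian isoperimetry; Behrens–Fisher distribution.

## 1 Introduction and overview of contributions

In a semi-supervised problem, an outcome $Y$ and covariates $X$ are observed on a labeled sample, and $X$ alone on a larger unlabeled sample. Sert, Chakrabortty and Bhattacharya (2025) proposed *Bayesian debiased modeling and inference* (BDMI) for the mean $\theta_0=\mathbb E(Y)$. A posterior $\Pi$ for the regression function is learned on a training fold. Given one draw $m\sim\Pi$, the test fold yields a posterior for $\theta$ that is a convolution of two $t$-distributions. The hierarchical version, h-BDMI, integrates this posterior over $\Pi$.

Their Bernstein–von Mises theorem for h-BDMI (Theorem 4.3 there) concerns one fold and assumes that $\Pi$ contracts in mean square to a fixed function. Their simulations, however, include about one covariate for every three labels, a regime in which contraction can fail. There h-BDMI still covers, sometimes conservatively. This raises a question: *can integrating out the nuisance ever cost coverage?*

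The answer does not follow from the validity of each single draw. An average of valid p-values may reject twice as often as it should (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020), even if they are exchangeable (Choi and Kim, 2023). Nor is a Bernstein–von Mises theorem available, since without contraction the posterior may remain a random, multimodal mixture.

We obtain four results.

1. Under Gaussian dependence the factor of two disappears. The error probability is at most nominal, with an explicit gain that is sharp in the exponent (Theorem 3.1).
2. For general data and *every* nuisance posterior, we determine the order of the over-coverage of one-fold h-BDMI, up to a dimension-free Berry–Esseen remainder (Theorem 4.1). This gives validity without contraction, and a necessary and sufficient condition for exactness (Corollary 4.1).
3. For Gaussian designs and linear nuisance models, coverage is at least nominal with no remainder. This holds for all $n\ge2$ if the covariate law is known, and otherwise above a sample size depending only on the level (Theorem 4.2).
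4. The cross-fitted procedure is asymptotically valid under conditions that allow a non-contracting posterior (Theorem 4.3).

The closest earlier work is by Wu, Miles and Antonelli (2026), who also take quantiles after mixing over nuisance draws, for more general two-stage estimators. They prove that a variance approximation is conservative in expectation. Their coverage theorems assume that nuisance variability is either negligible or dominant. The case treated here, where it is comparable to sampling variability, lies between these regimes. Gneiting and Ranjan (2013) show that mixtures of calibrated forecasts are overdispersed, again in the sense of a variance. Taraldsen (2026) proved the conjecture of Robinson (1976) that Behrens–Fisher intervals are conservative. In our setting this covers Gaussian designs with $\Pi$ a point mass. Theorem 4.2 treats arbitrary mixtures of dependent Behrens–Fisher posteriors, and one step of its proof uses his geometric-mean comparison.

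Section 2 gives the setup, Section 3 the Gaussian inequality, and Section 4 the coverage theorems. Section 5 has examples and Section 6 a discussion. All proofs are in the Supplementary Material.

## 2 The problem setup and preliminary ideas

The test fold consists of $n$ i.i.d. copies of $(Y,X)$ and, independently, $N\ge n\ge2$ i.i.d. copies of $X$. A training sample $\mathcal S$, independent of the test fold, determines a probability measure $\Pi$ on functions $m$. Until Section 4.2 we condition on $\mathcal S$ unless stated otherwise.

**Assumption 2.1.** The map $(m,x)\mapsto m(x)$ is measurable, $Y$ and each $m(X)$ have finite variance, and $\sigma_0^2:=\mathbb E\{\mathrm{Var}(Y\mid X)\}>0$.

The measure $\Pi$ need not come from Bayes' rule. It may be a variational approximation, or the empirical law of a Markov chain that has not mixed.

### 2.1 Preliminaries: Notation and the h-BDMI posterior

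Write $\Phi$ and $\phi$ for the standard Normal distribution function and density. Define
$$
\hat\theta(m)=\frac1n\sum_{i=1}^n\{Y_i-m(X_i)\}+\frac1N\sum_{i=n+1}^{n+N}m(X_i),\qquad
\tau^2(m)=\frac{\sigma_1^2(m)}n+\frac{\sigma_2^2(m)}N,
$$
where $\sigma_1^2(m)=\mathrm{Var}\{Y-m(X)\}$ and $\sigma_2^2(m)=\mathrm{Var}\{m(X)\}$. For each $m$, the estimator $\hat\theta(m)$ has mean $\theta_0$ and variance $\tau^2(m)$.

Let $\hat\sigma_1^2(m)$ and $\hat\sigma_2^2(m)$ be the unbiased sample variances from the labeled and unlabeled samples. The h-BDMI posterior is the law, given the data, of
$$
\theta=\hat\theta(m)+\frac{\hat\sigma_1(m)}{\sqrt n}\,t_{n-1}+\frac{\hat\sigma_2(m)}{\sqrt N}\,t_{N-1}, \tag{1}
$$
where $m\sim\Pi$ and the two Student variables are independent. Its equal-tailed interval $\mathrm{CI}_\alpha$ consists of those $x$ for which both $\{\theta>x\}$ and $\{\theta<x\}$ have posterior probability at most $1-\alpha/2$.

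Put $T_m=\{\hat\theta(m)-\theta_0\}/\tau(m)$ and $r(m,m')=\mathbb E(T_mT_{m'})$. We measure the spread of $\Pi$ by
$$
\Delta=\iint(1-r)\,d\Pi\,d\Pi,\qquad \rho=\iint r_+\,d\Pi\,d\Pi, \tag{2}
$$
where $r_+=\max(r,0)$. The quantity $\Delta\in[0,1]$ is the expected variance of $T_m$ under $m\sim\Pi$. Since $r\le r_+\le(1+r)/2$,
$$
1-\Delta\le\rho\le1-\Delta/2. \tag{3}
$$

### 2.2 A motivating difficulty: Averaging can double the error

Let $V_m$ be the posterior probability of $\{\theta>\theta_0\}$ given $m$, and let $V=\int V_m\,d\Pi$. The interval lies above $\theta_0$ exactly when $V>1-\alpha/2$.

Each $V_m$ is approximately uniform, but this is not enough. Let $U$ be uniform and $a<1/2$. Put $U'=2a-U$ if $U<2a$, and $U'=U$ otherwise. Then $U'$ is uniform, yet $(U+U')/2\le a$ with probability $2a$. A coverage guarantee must therefore use the joint law of the $V_m$.

## 3 Averaging posteriors under Gaussian dependence

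The statistics $T_m$ are sums over the same independent observations. This suggests first studying a Gaussian process with the same covariance.

**Theorem 3.1.** Let $(G_m)$ be a jointly measurable centered Gaussian process with unit variances and correlation function $r$. Let $\Pi$ be any probability measure on its index set, and define $\rho$ by (2). Then for every $t>0$,
$$
\mathbb P\Big\{\int\Phi(G_m)\,d\Pi>\Phi(t)\Big\}\le\Phi(-t/\sqrt\rho)\le\Phi(-t).
$$

In particular, any fixed weighted mean of one-sided p-values from jointly Gaussian statistics is valid at all levels below $1/2$.

The proof bounds $\Phi$ by an affine function of an *odd* Lipschitz function, with equality at $t$. An average of odd functions of $G$ has median zero, so isoperimetry applies with no loss in the centering. The same argument allows a different symmetric unimodal law for each $m$, which we need for Student posteriors.

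**Proposition 3.1.** In Theorem 3.1, let $\Pi$ have finite support. Let each $H_m$ be a distribution function whose density $h_m$ is positive, continuous, even, and nonincreasing on $[0,\infty)$. For $t>0$, define the probability measure $d\Pi_t\propto h_m(t)\,d\Pi$ and put $\rho_t=\iint r_+\,d\Pi_t\,d\Pi_t$. Then
$$
\mathbb P\Big\{\int H_m(G_m)\,d\Pi>\int H_m(t)\,d\Pi\Big\}\le\Phi(-t/\sqrt{\rho_t}).
$$

**Remark 3.1 (Sharpness).** For any $\rho\in(0,1]$, take $k\ge1/\rho$ equally weighted variables with a common nonnegative correlation chosen so that their mean $\bar G$ has variance $\rho$. The deviations $G_m-\bar G$ are independent of $\bar G$. Hence the probability in Theorem 3.1 is at least
$$
\mathbb P\big(\max_m|G_m-\bar G|\le1\big)\,\Phi\{-(t+1)/\sqrt\rho\}.
$$
Letting $t\to\infty$ shows that $\rho$ cannot be replaced by a smaller number.

## 4 Theoretical properties of h-BDMI without contraction

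Write $T_m=\sum_{i=1}^{n+N}\xi_i(m)$, where $\xi_i(m)$ is the centered contribution of observation $i$. Define the Lyapunov ratio $\ell>0$ by
$$
\ell^2=\frac1n+\int\min\Big\{1,\sum_i\mathbb E\,\xi_i(m)^4\Big\}\,d\Pi .
$$
If $Y-m(X)$ and $m(X)$ have kurtosis at most $\kappa$ for $\Pi$-almost every $m$, then $\ell^2\le(\kappa+1)/n$.

**Theorem 4.1 (Main result).** For each $\alpha\in(0,1)$ there are constants $c,C>0$, depending only on $\alpha$, such that under Assumption 2.1,
$$
c\Delta-C\ell\ \le\ \mathbb P(\theta_0\in\mathrm{CI}_\alpha\mid\mathcal S)-(1-\alpha)\ \le\ C\Delta+C\ell. \tag{4}
$$
Moreover, with $z=\Phi^{-1}(1-\alpha/2)$,
$$
\mathbb P(\theta_0\notin\mathrm{CI}_\alpha\mid\mathcal S)\le2\Phi(-z/\sqrt\rho)+C\ell^{1/4}. \tag{5}
$$

There is no condition on the dimension of $X$ or on the entropy of the support of $\Pi$. For asymptotic statements, the data law and the dimension may change with $n$.

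**Assumption 4.1.** The variance $\sigma_0^2$ is bounded away from zero. Under the joint law of $\mathcal S$ and $m\sim\Pi$, we have $\|m(X)\|_{L_4}+\|Y-m(X)\|_{L_4}=O_{\mathbb P}(1)$.

The moment condition is Assumption 4.1(i) of Sert et al. Their contraction condition is omitted.

**Corollary 4.1 (Validity and exactness).** Under Assumptions 2.1 and 4.1, the unconditional coverage satisfies
$$
\liminf_{n\to\infty}\mathbb P(\theta_0\in\mathrm{CI}_\alpha)\ge1-\alpha .
$$
It converges to $1-\alpha$ if and only if $\mathrm{Var}_X\{m(X)-m'(X)\}\to0$ in probability, where $m$ and $m'$ are independent draws from $\Pi$ given $\mathcal S$.

Even exactness thus needs no fixed limiting function and no mean-square convergence.

**Remark 4.1 (Size of the over-coverage).** We prove that
$$
\frac{\sigma_0^2\,\mathrm{Var}_X(m-m')}{2\,n\tau^2(m)\,n\tau^2(m')}\le1-r(m,m')\le\frac{\mathrm{Var}_X(m-m')}{\sigma_0^2}. \tag{6}
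$$
Suppose $\sigma_0^{-2}$, $n\tau^2(m)$ and the kurtoses are bounded. Then $\Delta$ is comparable to $d^2:=\iint\mathrm{Var}_X(m-m')\,d\Pi\,d\Pi$. By (4), the over-coverage is positive and of exact order $d^2$ whenever $d\gg n^{-1/4}$. This includes slowly contracting posteriors, whose effect is invisible in a Bernstein–von Mises limit.

**Remark 4.2 (Other problems).** The proof of Theorem 4.1 uses only that $\hat\theta(m)$ is a sum of one or two independent sample means, with positive variance and the same expectation for all $m$. It therefore also applies to augmented inverse probability weighting with a known propensity score.

### 4.1 Finite-sample coverage in Gaussian designs

Call the design *Gaussian* if $(Y,X)$ is jointly Normal and $\Pi$ is supported on affine functions. Write $N=\infty$ when the covariate law is known. In that case the unlabeled average is replaced by $\mathbb E\,m(X)$, and the last term of (1) is dropped.

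**Theorem 4.2.** Suppose Assumption 2.1 holds and the design is Gaussian.

(i) If $N=\infty$, then $\mathbb P(\theta_0\in\mathrm{CI}_\alpha\mid\mathcal S)\ge1-\alpha$ for all $n\ge2$ and all $\alpha\in(0,1)$.

(ii) There are $n_0$ and $c>0$, depending only on $\alpha$, such that for all finite $N\ge n\ge n_0$,
$$
\mathbb P(\theta_0\in\mathrm{CI}_\alpha\mid\mathcal S)\ge1-\alpha+c\Delta .
$$

Part (ii) does not follow from (4), because $\Delta$ may be arbitrarily small relative to $\ell$. The proof shows that estimating the variances costs at most $C\Delta/n$, which the isoperimetric gain absorbs.

### 4.2 The cross-fitted version

Take a fixed number $K\ge2$ of independent folds, each with $n$ labeled and $N$ unlabeled observations. Train $\Pi_k$ on the labeled data $\mathcal S_k$ outside fold $k$. The cross-fitted posterior is the law of $K^{-1}\sum_k\theta_k$, where the $\theta_k$ are drawn independently from the fold posteriors (1).

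Some further condition is needed. Point masses $\Pi_k$ reproduce ordinary cross-fitting, where dependence between folds can cause under-coverage (Fava, 2026). The next conditions control that dependence without requiring contraction.

**Theorem 4.3.** Let Assumptions 2.1 and 4.1 hold for each $\Pi_k$. Suppose that, given $\mathcal S_k$, a draw $m_k\sim\Pi_k$ can be coupled with a draw $m_k^*\sim\Pi_k^*$ so that $\mathrm{Var}_X(m_k-m_k^*)\to0$ in probability. Suppose also that one of the following holds.

(i) Each $\Pi_k^*$ is nonrandom, possibly depending on $n$, and satisfies Assumption 4.1.

(ii) $(Y,X)$ is jointly Normal. Each $\Pi_k^*$ is supported on affine functions and depends on $\mathcal S_k$ only through the observations centered at their own fold means.

Then the cross-fitted equal-tailed interval has coverage at least $1-\alpha-o(1)$.

## 5 Illustrative examples

**Two competing fits.** Let $\Pi$ give equal weight to two functions with $r(m,m')=1/2$ and bounded kurtoses. The posterior is a two-component mixture whose standardized separation stays random as $n\to\infty$. Here $\rho=3/4$. By (5), the nominal $95\%$ interval has limiting coverage at least $0.976$.

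**Any slope prior with two folds.** Take a Gaussian design and $K=2$. Under a flat prior on the intercept, the posterior for the slopes depends only on the centered training fold. Condition (ii) then holds with $m_k^*$ equal to $m_k$ minus its intercept. Subject to Assumption 4.1, cross-fitted h-BDMI is asymptotically valid for every prior on the slopes, including non-local and spike-and-slab priors.

**Least squares in proportional dimension.** Let $X\sim\mathcal N(0,I_p)$ and $Y\mid X\sim\mathcal N(a_0+X'\beta_0,\sigma_0^2)$, with $|\beta_0|$ and $\sigma_0$ fixed. Use the prior $\pi(a,\beta,\sigma^2)\propto\sigma^{-2}$, and let $p/\{(K-1)n\}$ tend to a limit in $(0,1)$. This is the proportional version of the `Bols` experiment of Sert et al.

Section S6 verifies Assumption 4.1 and condition (ii), and shows that two posterior draws stay apart. The one-fold interval is therefore strictly conservative in the limit, and the cross-fitted interval is asymptotically valid for every fixed $K$.

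## 6 Concluding discussions

For a nuisance posterior trained on an independent fold, contraction determines whether h-BDMI is asymptotically exact. It is not needed for validity. This rests on unbiasedness at every nuisance value and on the joint Gaussian approximation of the resulting estimators.

We have not made $n_0$ explicit, and we do not know whether finite-$N$ coverage is at least nominal for every $n\ge2$. Our results concern equal-tailed intervals for a scalar target. Highest posterior density sets and vector targets remain open.

# Supplementary Material: Proofs of the main results

## S1 Preliminaries

The first lemma consists of the isoperimetric inequalities of Borell (1975) and Sudakov–Tsirelson, and of Lévy. See Ledoux (2001, Chapter 2).

**Lemma S1.** (a) Let $\gamma$ be a standard Gaussian vector. If $F$ is $L$-Lipschitz and $\mathbb P\{F(\gamma)\le0\}\ge1/2$, then $\mathbb P\{F(\gamma)>t\}\le\Phi(-t/L)$ for $t>0$.

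(b) Let $e$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, and let $H$ be the distribution function of $\arcsin e_1$. If $F$ is 1-Lipschitz for geodesic distance and $\mathbb P\{F(e)\le0\}\ge1/2$, then $\mathbb P\{F(e)>t\}\le1-H(t)$ for $t>0$.

**Lemma S2 (An odd majorant).** Let $H$ have an even density $h$ that is nonincreasing on $[0,\infty)$. Let $t>0$ with $h(t)>0$, and put
$$
f(x)=\int_0^x\min\{1,h(s)/h(t)\}\,ds .
$$
Then $f$ is odd, $0\le f'\le1$, and $H(x)-H(t)\le h(t)\{f(x)-t\}$ for all $x$.

*Proof.* We have $f(t)=t$. The left side minus the right side vanishes at $t$, and its derivative is $\{h(x)-h(t)\}_+$ almost everywhere. This derivative is nonnegative for $x<t$ and zero for $x>t$. ∎

**Lemma S3.** Let $\gamma,\gamma'$ be jointly Gaussian standard vectors in $\mathbb R^\nu$, $\nu\ge3$, with cross-covariance $sI$. Then
$$
\mathrm{Var}(\log|\gamma|)\le\frac1{\nu-2},\qquad \mathrm{Var}(\log|\gamma|-\log|\gamma'|)\le\frac{2(1-s)}{\nu-2}.
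$$

*Proof.* Let $w_k$ be the squared norm of the degree-$k$ Hermite component of $\log|x|$. The two variances are $\sum_{k\ge1}w_k$ and $2\sum_{k\ge1}(1-s^k)w_k$. Use $1-s^k\le k(1-s)$ and $\sum_kkw_k=\mathbb E|\gamma|^{-2}=1/(\nu-2)$. ∎

**Reduction to one tail.** The two ways of missing $\theta_0$ are disjoint. They are exchanged by $(Y,m)\mapsto(-Y,-m)$, which preserves $\Delta$, $\rho$ and $\ell$. It therefore suffices to study $\mathbb P(V>v)$ for $v\in(1/2,1)$.

**Reduction to finite support.** In Theorems 3.1, 4.1 and 4.2 we may take $\Pi$ finitely supported. Indeed, let $\Pi^{(M)}$ be the empirical law of $M$ independent draws from $\Pi$. By the strong law and Fubini's theorem, for almost every sequence of draws its values of $\Delta,\rho,\ell$ converge to those of $\Pi$, and $V^{(M)}\to V$ almost surely. Hence, for $\eta>0$,
$$
\limsup_M\mathbb P(V^{(M)}>v+\eta)\le\mathbb P(V>v)\le\liminf_M\mathbb P(V^{(M)}>v).
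$$
Our constants do not depend on $M$, and the lower bounds are locally uniform in $v$. The bounds therefore pass to the limit.

**A representation.** Let $\omega_1',\omega_2'$ be independent, with $\omega_j'\sim\chi^2_{\nu_j}/\nu_j$, $\nu_1=n-1$ and $\nu_2=N-1$. Write $\mathbb E'$ for expectation over them. Student variables are Normal scale mixtures, so
$$
V_m=\mathbb E'\,\Phi\big(T_m/\sqrt{R_m}\big),\qquad
R_m=\frac1{\tau^2(m)}\Big\{\frac{\hat\sigma_1^2(m)}{n\omega_1'}+\frac{\hat\sigma_2^2(m)}{N\omega_2'}\Big\}. \tag{S.1}
$$
If both sample variances vanish, $V_m=\mathbf 1\{T_m>0\}$.

## S2 Proofs of Proposition 3.1 and Theorem 3.1

Write $G_m=\langle u_m,\gamma\rangle$ with unit vectors $u_m$ and a standard Gaussian vector $\gamma$. Let $f_m$ be the function in Lemma S2 for $H_m$. The event in Proposition 3.1 implies
$$
F(\gamma):=\int f_m(\langle u_m,\gamma\rangle)\,d\Pi_t>t .
$$
The function $F$ is odd, so $\mathbb P(F\le0)\ge1/2$. Since $0\le f_m'\le1$,
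$$
|\nabla F|^2=\iint f_m'(G_m)f_{m'}'(G_{m'})\,r(m,m')\,d\Pi_t\,d\Pi_t\le\rho_t .
$$
Lemma S1(a) proves the proposition. Taking $H_m=\Phi$ gives the theorem. ∎

## S3 Proof of Theorem 4.1

We prove, uniformly for $v$ in a compact subset of $(1/2,1)$ and with $z=\Phi^{-1}(v)$,
$$
\mathbb P(V>v)\le\Phi(-z/\sqrt\rho)+C\ell^{1/4}, \tag{S.2}
$$
$$
c\Delta-C\ell\le1-v-\mathbb P(V>v)\le C(\Delta+\ell). \tag{S.3}
$$
Constants depend only on that compact set. By (3), there is such a constant $c_1>0$ with
$$
\Phi(-z/\sqrt\rho)\le1-v-c_1\Delta. \tag{S.4}
$$

We may assume that $\ell$ is smaller than any chosen constant, since otherwise we enlarge $C$. In particular $n\ge6$.

Discard those $m$ with $\sum_i\mathbb E\,\xi_i(m)^4>1$ and renormalize $\Pi$. This changes $V$, $\Delta$ and $\rho$ by $O(\ell^2)$. The change is harmless because $\Phi(-z/\sqrt\rho)$ is Lipschitz in $(z,\rho)$ for $z$ bounded away from zero. Writing $|\cdot|_q$ for the $L_q(\Pi)$ norm, we now have
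$$
\sum_i\mathbb E|\xi_i|_2^2=1,\qquad\sum_i\mathbb E|\xi_i|_4^4\le2\ell^2,\qquad\sum_i\mathbb E|\xi_i|_3^3\le C\ell. \tag{S.5}
$$
The last bound follows from the first two by Cauchy–Schwarz.

**Step 1: Removing the studentization.** Put $\chi(x)=-x\phi(x)/2$. Uniformly in $x\in\mathbb R$ and $y>0$,
$$
|\Phi(x/\sqrt y)-\Phi(x)-\chi(x)(y-1)|\le C\min\{|y-1|,(y-1)^2\}. \tag{S.6}
$$
This follows from Taylor's theorem if $|y-1|\le1/2$, and from boundedness of $\Phi$ and $\chi$ otherwise. It also holds at $y=0$ with any value in $[0,1]$ in place of the first term.

Let $s_m^2$ be $R_m$ with $\omega_1'=\omega_2'=1$, and let $Q_m=\sum_i\{\xi_i(m)^2-\mathbb E\,\xi_i(m)^2\}$. Then $\mathbb E|Q|_2^2\le C\ell^2$. If $I_1$ and $I_2$ index the two samples,
$$
s_m^2-1-Q_m=\sum_{j=1}^2\frac1{\nu_j}\Big\{\sum_{i\in I_j}\xi_i(m)^2-\Big(\sum_{i\in I_j}\xi_i(m)\Big)^2\Big\}.
$$
The expected absolute value of this expression is at most $2/(n-1)$.

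When $s_m>0$, the ratio $R_m/s_m^2$ is a convex combination of $1/\omega_1'$ and $1/\omega_2'$. Its difference from $1$ has mean and second moment $O(1/n)$ under $\mathbb E'$. Apply (S.6) first with $y=R_m/s_m^2$ and then with $y=s_m^2$. This gives
$$
|V_m-\Phi(T_m)-\chi(T_m)Q_m|\le C\big(n^{-1}+Q_m^2+|s_m^2-1-Q_m|\big).
$$
Define
$$
W=W_0+W_1,\qquad W_0=\int\Phi(T_m)\,d\Pi,\qquad W_1=\int\chi(T_m)Q_m\,d\Pi .
$$
Then $\mathbb EW_1^2\le C\ell^2$ and $\mathbb E|V-W|\le C\ell^2$. In particular, $\mathbb P(|V-W|>\ell)\le C\ell$. It suffices to prove (S.2) and (S.3) for $W$ on a slightly larger compact set.

**Step 2: Smooth test functions.** Let $G$ be a centered Gaussian vector with the covariance of $T$, and put $V^G=\int\Phi(G_m)\,d\Pi$. Let $0<\epsilon\le1$, and let $b$ satisfy $\|b^{(k)}\|_\infty\le C\epsilon^{-k}$ for $k\le3$.

The third derivative of $x\mapsto b\{\int\Phi(x_m)\,d\Pi\}$ in direction $y$ is bounded by $C\epsilon^{-3}|y|_3^3$. Following Lindeberg, replace the $\xi_i$ one at a time by centered Gaussian vectors with the same covariances. Their third absolute moments are at most a constant times the original ones. By (S.5) and the bound on $W_1$,
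$$
|\mathbb E\,b(W)-\mathbb E\,b(V^G)|\le C\epsilon^{-3}\ell. \tag{S.7}
$$
Choose $\mathbf 1_{(v,\infty)}\le b\le\mathbf 1_{(v-\epsilon,\infty)}$ and $\epsilon=\ell^{1/4}$. Theorem 3.1 then gives (S.2).

Next put $\bar G=\int G_m\,d\Pi\sim\mathcal N(0,1-\Delta)$. Taylor's theorem gives $\mathbb E|V^G-\Phi(\bar G)|\le C\Delta$. Also, $\Phi(\bar G)$ can be coupled to a uniform variable within $C\Delta$ in $L_1$. Hence
$$
\Big|\mathbb E\,b(W)-\int_0^1b\Big|\le C\epsilon^{-3}(\Delta+\ell). \tag{S.8}
$$

**Step 3: An approximate integration by parts.** Put
$$
\bar T=\int T_m\,d\Pi,\qquad c_m=\mathbb E(\bar TT_m),\qquad\Gamma=\int\phi(T_m)c_m\,d\Pi .
$$
Suppose $f$ is bounded and Lipschitz, and a chosen version of $f'$ has supremum norm and total variation at most $C$. We claim that
$$
|\mathbb E\{\bar Tf(W)\}-\mathbb E\{\Gamma f'(W)\}|\le C\ell. \tag{S.9}
$$
We use the monotonicity device for exchangeable pairs of Shao and Zhang (2019).

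Let $W^i$ be $W$ with $\xi_i$ replaced by an independent copy $\xi_i'$. Put $\eta_i=\xi_i-\xi_i'$, $d_i=\int\eta_i\,d\Pi$ and $\delta_i=W-W^i$. Exchangeability gives
$$
\mathbb E\{\bar Tf(W)\}=\tfrac12\sum_i\mathbb E\big[d_i\{f(W)-f(W^i)\}\big].
$$
Let $k(x)$ be the variation of $f'$ on $(-\infty,x]$. This function is bounded and nondecreasing, and
$$
|f(W)-f(W^i)-\delta_if'(W)|\le\delta_i\{k(W)-k(W^i)\}.
$$
Using exchangeability again,
$$
\Big|\mathbb E\{\bar Tf(W)\}-\tfrac12\mathbb E\Big\{f'(W)\sum_id_i\delta_i\Big\}\Big|
\le\mathbb E\Big\{k(W)\sum_i|d_i|\delta_i\Big\}
\le C\,\mathbb E\Big|\sum_i|d_i|\delta_i\Big|. \tag{S.10}
$$

Since $\chi$ is bounded and Lipschitz, we can write $\delta_i=\int\phi(T_m)\eta_i(m)\,d\Pi+\tilde\delta_i$, where
$$
|\tilde\delta_i|\le C\big(|\xi_i|_2^2+|\xi_i'|_2^2+|\eta_i|_2|Q|_2\big).
$$
By independence and (S.5), $\mathbb E(\sum_i|\eta_i|_2^2)^2\le C$. Together with (S.5) and Cauchy–Schwarz, this gives $\sum_i\mathbb E|d_i\tilde\delta_i|\le C\ell$.

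Both $\sum_i|d_i|\eta_i(m)$ and $\frac12\sum_id_i\eta_i(m)-c_m$ are sums of independent centered variables. Their variances, integrated over $\Pi$, are at most $\sum_i\mathbb E|\eta_i|_4^4\le C\ell^2$. Since $\phi$ is bounded,
$$
\mathbb E\Big|\sum_i|d_i|\delta_i\Big|+\mathbb E\Big|\tfrac12\sum_id_i\delta_i-\Gamma\Big|\le C\ell .
$$
With (S.10), this proves (S.9).

**Step 4: Removing the smoothing.** Fix a smooth distribution function $b_0$ of a symmetric law on $[-1,1]$. For small $\epsilon$, put
$$
b_\epsilon(x)=b_0\{(x-v)/\epsilon\},\qquad g=\mathbf 1_{(v,\infty)}-b_\epsilon,\qquad B=[v-\epsilon,v+\epsilon].
$$
Then $g$ is supported in $B$, has integral zero, and has total variation at most $2$.

Let $I=\phi\circ\Phi^{-1}$, so that $I'=-\Phi^{-1}$. Define $f(x)=I(x)^{-1}\int_{-\infty}^xg$ on $B$, and $f=0$ elsewhere. Choose the version of $f'$ for which
$$
g=If'-\Phi^{-1}f\quad\text{on }B.
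$$
Then $|f|\le C\epsilon$, and (S.9) applies with a constant independent of $\epsilon$.

Let $A=\int(T_m-\bar T)^2d\Pi$, so that $\mathbb EA=\Delta$. This is the squared norm of a sum of independent centered vectors in $L_2(\Pi)$. Expanding its square gives $\mathbb EA^2\le3\Delta^2+C\ell^2$. Hence $\Omega:=A+\Delta+|W_1|$ satisfies $(\mathbb E\Omega^2)^{1/2}\le C(\Delta+\ell)$.

We have $c_m\le1$ and $\int(1-c_m)\,d\Pi=\Delta$. Taylor expansion about $\bar T$ therefore yields
$$
|W-\Phi(\bar T)|+|\Gamma-\phi(\bar T)|\le C\Omega .
$$
On $\{W\in B\}$ it follows that
$$
|I(W)-\Gamma|\le C\Omega,\qquad|\Phi^{-1}(W)-\bar T|\le C\Omega(1+|\bar T|).
$$
Indeed, if $\Omega$ is below a small constant, use the local Lipschitz continuity of $I$ and $\Phi^{-1}$. Otherwise both bounds are trivial.

Substituting $g=If'-\Phi^{-1}f$, and using (S.9) and Cauchy–Schwarz, we obtain
$$
|\mathbb E\,g(W)|\le C(\Delta+\ell)\{\mathbb P(W\in B)^{1/2}+\epsilon\}+C\ell. \tag{S.11}
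$$
Applying (S.8) to a smooth bump function also gives
$$
\mathbb P(W\in B)\le4\epsilon+C\epsilon^{-3}(\Delta+\ell). \tag{S.12}
$$

**Step 5: Conclusion.** We have $\mathbb P(W>v)=\mathbb E\,b_\epsilon(W)+\mathbb E\,g(W)$ and $\int_0^1b_\epsilon=1-v$. With $\epsilon$ fixed, (S.8) and (S.11) give the upper bound in (S.3).

For the lower bound, Theorem 3.1 and (S.4) give
$$
\mathbb E\,b_\epsilon(V^G)=\int\mathbb P(V^G>x)\,b_\epsilon'(x)\,dx\le1-v-c_1\Delta .
$$
By (S.7), (S.11) and (S.12),
$$
\mathbb P(W>v)\le1-v-c_1\Delta+C\Delta\{\epsilon+\epsilon^{-3}(\Delta+\ell)\}^{1/2}+C\epsilon^{-3}\ell .
$$
Choose first $\epsilon$ and then $\Delta_0$ so that the term containing the square root is at most $c_1\Delta/2$ whenever $\Delta,\ell\le\Delta_0$. This proves the lower bound for $\Delta\le\Delta_0$.

If $\Delta>\Delta_0$, use (S.2) and (S.4) instead. We may assume $C\ell^{1/4}\le c_1\Delta_0/2$, so again $\mathbb P(W>v)\le1-v-c_1\Delta/2$. ∎

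## S4 Proofs of (6) and Corollary 4.1

Regard $x_m=\sqrt n\{\hat\theta(m)-\theta_0\}$ as a vector in $L_2(\mathbb P)$. It is affine in $m$, and for all square-integrable $m$ and $m'$,
$$
\|x_m\|^2=n\tau^2(m)\ge\sigma_0^2,\qquad\|x_m-x_{m'}\|^2=(1+n/N)\,\mathrm{Var}_X(m-m').
$$
The upper bound in (6) follows from $\|x_m-x_{m'}\|^2\ge2\|x_m\|\|x_{m'}\|(1-r)$.

The line through $x_m$ and $x_{m'}$ stays at distance at least $\sigma_0$ from the origin. Computing the area of the triangle $(0,x_m,x_{m'})$ in two ways gives
$$
\sigma_0^2\|x_m-x_{m'}\|^2\le\|x_m\|^2\|x_{m'}\|^2(1-r^2).
$$
Since $1-r^2\le2(1-r)$, the lower bound in (6) follows.

For the corollary, note that
$$
\sum_i\mathbb E\,\xi_i(m)^4\le\frac{16\big(\|Y-m(X)\|_{L_4}^4+\|m(X)\|_{L_4}^4\big)}{n\sigma_0^4}.
$$
Thus $\mathbb E_{\mathcal S}\,\ell\to0$. Taking expectations in (4) proves validity, and shows that exactness is equivalent to $\mathbb E_{\mathcal S}\Delta\to0$. As $1-r$ is bounded, this means that $1-r(m,m')\to0$ in probability. Now apply (6) and $n\tau^2(m)=O_{\mathbb P}(1)$. ∎

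## S5 Proof of Theorem 4.2

### Part (i)

Let $x_m\in\mathbb R^n$ be the vector of residuals $Y_i-m(X_i)$, centered at their population mean. Put $e=n^{-1/2}(1,\dots,1)'$ and $\psi_m(e)=\arcsin\langle e,x_m/|x_m|\rangle$.

The Student statistic is $\sqrt{n-1}\tan\psi_m(e)$. Hence $V=\int H\{\psi_m(e)\}\,d\Pi$, with $H$ as in Lemma S1(b). The density of $H$ is proportional to $\cos^{n-2}$ on $[-\pi/2,\pi/2]$.

The joint law of the $x_m$ is invariant under a common rotation of $\mathbb R^n$, as in the exact tests of Läuter (1996). So the law of $V$ is unchanged if $e$ is replaced by an independent uniform point of the sphere. Make this replacement and condition on the $x_m$.

Let $H(t)=v$, and take $f$ from Lemma S2. Then $V>v$ implies $F(e):=\int f\{\psi_m(e)\}\,d\Pi>t$. Each $\psi_m$ is odd and 1-Lipschitz for geodesic distance, and therefore so is $F$. Lemma S1(b) gives $\mathbb P(V>v)\le1-v$. ∎

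### Part (ii)

Fix $v$ and put $z=\Phi^{-1}(v)$. Constants depend only on $v$. All limits are as $n\to\infty$, uniformly in $N\ge n$, the design, $\Pi$, and the indices $m,m'$.

Let $a_{1m}$ and $a_{2m}$ be the shares of $\tau^2(m)$ due to the two samples. Gaussian sample means are independent of sample covariances. We can therefore write
$$
T_m=\langle u_m,\gamma\rangle,\qquad u_m=(\sqrt{a_{1m}}\,e_{1m},\sqrt{a_{2m}}\,e_{2m}),
$$
$$
\hat\sigma_j^2(m)=\sigma_j^2(m)\,\omega_{jm},\qquad\omega_{jm}=|\Xi_je_{jm}|^2/\nu_j .
$$
Here the $e_{jm}$ are unit vectors, $\Xi_j$ has $\nu_j$ rows, and $\gamma,\Xi_1,\Xi_2$ have independent standard Normal entries.

In (S.1) we then have $R_m=\sum_ja_{jm}\omega_{jm}/\omega_j'$. Given $\Xi=(\Xi_1,\Xi_2)$, the function $H_m(x)=\mathbb E'\Phi(x/\sqrt{R_m})$ satisfies the conditions of Proposition 3.1. Let $t^*>0$ solve $\int H_m(t^*)\,d\Pi=v$. Then
$$
\mathbb P(V>v)\le\mathbb E\,\Phi\big(-t^*/\sqrt{\rho_{t^*}}\big). \tag{S.13}
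$$
Put $\Lambda(y)=\Phi(e^y)$. This function is increasing, with bounded first and second derivatives.

**Step 1: The gain from averaging.** Since $\Lambda$ and $\Lambda'$ are bounded and Lipschitz,
$$
\sup_{x>0}\big\{|H_m(x)-\Phi(x)|+|xh_m(x)-x\phi(x)|\big\}\le C\,\mathbb E'\min(1,|\log R_m|).
$$
The right side tends to zero in $L_1$. Hence $t^*\to z$ and $(d\Pi_{t^*}/d\Pi)(m)\to1$ in probability.

For large $n$ and each pair $m,m'$, it follows that with probability at least $1/2$ we have $t^*\in[z/2,2z]$ and this density is at least $1/2$ at both points. By (3),
$$
\mathbb E\big[\mathbf 1\{z/2\le t^*\le2z\}(1-\rho_{t^*})\big]\ge\tfrac18(1-\rho)\ge\Delta/16 .
$$
The difference $\Phi(-t^*)-\Phi(-t^*/\sqrt{\rho_{t^*}})$ is always nonnegative. It is at least $c(1-\rho_{t^*})$ when $t^*\in[z/2,2z]$. Thus (S.13) gives
$$
\mathbb P(V>v)\le\mathbb E\,\Phi(-t^*)-c\Delta. \tag{S.14}
$$

**Step 2: The loss from estimating variances.** Define
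$$
y_m=\kappa_m+\tfrac12\sum_ja_{jm}\log\omega_{jm},
$$
with the constant $\kappa_m$ chosen so that $\mathbb E\Lambda(y_m)=v$. Then $y_m\to\log z$ in probability.

Put $\Psi_m(x)=\mathbb E\Lambda(y_m+x)$ and $\lambda_m=\Psi_m'(0)$. We have $\Psi_m(0)=v$ and $|\Psi_m''|\le C$, and $c\le\lambda_m\le C$ for large $n$.

As in Taraldsen (2026), compare arithmetic and geometric means:
$$
R_m\ge\prod_j(\omega_{jm}/\omega_j')^{a_{jm}}.
$$
This gives $H_m(e^y)\le\Psi_m(y-y_m)$ for every real $y$.

Define the nonrandom probability measure $d\hat\Pi\propto\lambda_m\,d\Pi$, and put
$$
\bar y=\int y_m\,d\hat\Pi,\qquad D=\int(y_m-\bar y)^2d\hat\Pi .
$$
For $\eta\ge0$, Taylor's theorem yields
$$
\int H_m(e^{\bar y-\eta})\,d\Pi\le v-c\eta+C(D+\eta^2).
$$
If $D$ is below a small constant, taking $\eta=C'D$ with $C'$ large makes the right side at most $v$. Then $\log t^*\ge\bar y-C'D$, and so
$$
\Phi(t^*)\ge\Lambda(\bar y)-CD\ge\int\Lambda(y_m)\,d\hat\Pi-2CD .
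$$
For larger $D$ the same bound holds after enlarging $C$. Taking expectations gives
$$
\mathbb E\,\Phi(-t^*)\le1-v+C\iint\mathbb E(y_m-y_{m'})^2\,d\Pi\,d\Pi. \tag{S.15}
$$

**Step 3: The loss is of order $\Delta/n$.** Fix $j$, and abbreviate $a=a_{jm}$, $a'=a_{jm'}$, $e=e_{jm}$ and $e'=e_{jm'}$. Put $L=\log|\Xi_je|$ and $L'=\log|\Xi_je'|$. By Lemma S3,
$$
\begin{aligned}
\mathrm{Var}(aL-a'L')&=(a-a')^2\,\mathrm{Var}\,L+aa'\,\mathrm{Var}(L-L')\\
&\le\frac{(a-a')^2+aa'|e-e'|^2}{\nu_j-2}\le\frac{4|\sqrt a\,e-\sqrt{a'}\,e'|^2}{n-3}.
\end{aligned}
$$
The last step uses $|\sqrt a\,e-\sqrt{a'}\,e'|^2=(\sqrt a-\sqrt{a'})^2+\sqrt{aa'}\,|e-e'|^2$. Summing over the two independent samples,
$$
\mathrm{Var}(y_m-y_{m'})\le8\{1-r(m,m')\}/(n-3).
$$

To bound the mean, let $\zeta=\int_0^1\Lambda'\{sy_m+(1-s)y_{m'}\}\,ds$. This variable is bounded, and $\mathbb E\zeta\ge c$ for large $n$. Moreover,
$$
\mathbb E\{\zeta(y_m-y_{m'})\}=\mathbb E\Lambda(y_m)-\mathbb E\Lambda(y_{m'})=0 .
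$$
Hence
$$
|\mathbb E(y_m-y_{m'})|=\frac{|\mathrm{Cov}(\zeta,y_m-y_{m'})|}{\mathbb E\zeta}\le C\,\mathrm{Var}(y_m-y_{m'})^{1/2}.
$$
The double integral in (S.15) is therefore at most $C\Delta/n$. With (S.14),
$$
\mathbb P(V>v)\le1-v-c\Delta+C\Delta/n .
$$
Choosing $n_0$ large completes the proof. ∎

## S6 Proof of Theorem 4.3 and the least squares example

For $\mathbf m=(m_1,\dots,m_K)$, put
$$
T_{\mathbf m}=\frac{\sum_k\sqrt n\{\hat\theta_k(m_k)-\theta_0\}}{\{\sum_kn\tau^2(m_k)\}^{1/2}},
$$
where $\hat\theta_k$ is computed on fold $k$. Draw the pairs $(m_k,m_k^*)$ independently given the data. Each pair is independent of its own test fold.

As in (S.1), the posterior probability of $\{\theta>\theta_0\}$ given $\mathbf m$ is $\mathbb E'\Phi(T_{\mathbf m}/\sqrt{R_{\mathbf m}})$. Here $R_{\mathbf m}$ is a convex combination of the $K$ foldwise ratios $R_{m_k}$. Each of these tends to $1$ in probability, by Step 1 of Section S3 and Assumption 4.1.

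Given the $k$th pair, $\sqrt n\{\hat\theta_k(m_k)-\hat\theta_k(m_k^*)\}$ is centered with variance at most $2\,\mathrm{Var}_X(m_k-m_k^*)$. Thus the numerators of $T_{\mathbf m}$ and $T_{\mathbf m^*}$ differ by $o_{\mathbb P}(1)$. So do their denominators, by the triangle inequality in $L_2$. The numerators are $O_{\mathbb P}(1)$ and the denominators are at least $\sigma_0$. Hence $T_{\mathbf m}-T_{\mathbf m^*}=o_{\mathbb P}(1)$.

Let $V$ now denote the cross-fitted posterior probability of $\{\theta>\theta_0\}$. Bounded convergence, followed by conditioning on the data, gives
$$
\mathbb E|V-V^*|\to0,\qquad V^*=\int\Phi(T_{\mathbf m})\,d(\Pi_1^*\otimes\cdots\otimes\Pi_K^*).
$$

Under (i), the mixing measure is nonrandom. Each $T_{\mathbf m}$ is a unit-variance sum of independent centered terms, and the sum of their fourth moments tends to zero in probability under the mixing measure. The two reductions of Section S1, the truncation in Section S3 and its Step 2 apply unchanged to $V^*$. They give $\limsup\mathbb P(V^*>v)\le1-v$.

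Under (ii), condition on the labeled observations centered within their folds. This fixes the mixing measure. The process $T_{\mathbf m}$ depends only on the fold means, which are independent of the conditioning variables. Theorem 3.1 gives $\mathbb P(V^*>v)\le1-v$.

Both bounds hold for every $v\in(1/2,1)$. Hence $\limsup\mathbb P(V>v)\le1-v$, as required. ∎

**Verification of the least squares example.** Let $\mathbf A$ be the centered scatter matrix of the training covariates, and $\hat\beta$ the least squares slope. A posterior slope is $\beta=\hat\beta+\sigma\eta$, where $\eta\sim\mathcal N(0,\mathbf A^{-1})$ and the posterior draw $\sigma$ tends to $\sigma_0$ in probability.

The matrix $\mathbf A$ is Wishart with limiting aspect ratio in $(0,1)$. With probability tending to one, its eigenvalues therefore lie in $[cn,Cn]$. It follows that $|\beta-\beta_0|=O_{\mathbb P}(1)$, which gives Assumption 4.1. Since $p\asymp n$, it also follows that the distance between two posterior slopes is bounded away from zero in probability.

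Let $\mathbf A^*$ and $\hat\beta^*$ be the scatter matrix and slope computed from the training data centered within folds. The same eigenvalue bounds hold for $\mathbf A^*$. The $K-2$ orthonormal contrasts between training folds give centered copies $(x_l,y_l)$ of $(X,Y)$, independent of those centered data. They satisfy
$$
\mathbf A=\mathbf A^*+\sum_{l=1}^{K-2}x_lx_l',\qquad
\hat\beta-\hat\beta^*=\mathbf A^{-1}\sum_{l=1}^{K-2}x_l(y_l-x_l'\hat\beta^*).
$$
Hence $|\hat\beta-\hat\beta^*|=O_{\mathbb P}(n^{-1/2})$.

The matrix $(\mathbf A^*)^{-1}-\mathbf A^{-1}$ is positive semidefinite of rank at most $K-2$, so its trace is $O_{\mathbb P}(n^{-1})$. Obtain $\eta^*$ by adding to $\eta$ an independent centered Gaussian vector with this covariance. Then $\beta^*=\hat\beta^*+\sigma_0\eta^*$ satisfies $|\beta-\beta^*|=o_{\mathbb P}(1)$. Its conditional law, $\mathcal N\{\hat\beta^*,\sigma_0^2(\mathbf A^*)^{-1}\}$, depends only on the data centered within folds. This verifies condition (ii) with $m^*(x)=x'\beta^*$. ∎
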